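# Limits of Structural Treatment Assumptions for Causal Effect Estimation from Noisy Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) can identify causal effects without a model for the outcome if the structure of the treatment process is known. Puli and Ranganath show this for additive and monotone structures, allowing noise that enters with the confounder. We determine which structures still work when the noise enters with the IV. We assume a light-tailed confounder, a bounded outcome mean that is continuous in the treatment, and an IV that can steer its input to the treatment to any target with probability $\alpha$. For scalar treatments, $1/2<\alpha<1$, and increasing bi-Lipschitz structures with bounded second derivatives, we prove that a structural assumption identifies effects if and only if it makes the treatment additive on one known scale. A non-additive structure, even when known exactly, leaves an ambiguity of order at least $1-\alpha$. Additive structures give identification even when no general control function exists. The threshold is exact: at $\alpha=1/2$, one observed distribution can fit every continuous effect curve to any prescribed accuracy. For vector treatments on a torus, under an injectivity condition, the criterion becomes volume preservation.

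## 1 Introduction

Observational data mix the effect of a treatment with the reasons it was given. An instrumental variable (IV) helps because it moves the treatment and has no other route to the outcome. An IV alone does not determine the effect, so one must also restrict either the outcome or the treatment. Puli and Ranganath [1] restrict the treatment. They build *general control functions* from a known structure for the treatment process, and they place additive, monotone, and other invertible structures on an equal footing.

Their constructions cover treatments $t=g(\epsilon,h(z,\eta))$, where independent noise $\eta$ joins the confounder $z$ before meeting the IV $\epsilon$. We study the mirror image:

$$t=\phi(z,u),\qquad u=g(\epsilon,\eta).\tag{1}$$

This form arises when the IV is sometimes misrecorded, or when an assigned encouragement is not always delivered. The IV remains valid. We ask which structures $\phi$ continue to identify effects.

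Our main result (Theorem 1) answers this for scalar treatments and regular structures. When the IV reaches its target with probability $\alpha\in(1/2,1)$, identification holds exactly when the treatment is additive on a known scale. Every other structure fails at every positive noise level. Additive structures fail once $\alpha$ drops to $1/2$ (Theorem 2). We also classify structures for treatments on a torus (Theorem 3).

General control functions usually do not exist in (1), even when $\phi$ is additive. We replace them with a two-stage procedure and bound its population error by the quantity it optimizes (Theorem 4). Two further lower bounds concern the additive case. With a Gaussian confounder, worst-case estimation error decays at best logarithmically. The usual completeness condition cannot replace $\alpha>1/2$.

**Related Work.** Imbens and Newey [2] identify effects when the treatment is monotone in one scalar unobservable. Kasy [3] shows that control functions generally fail with multidimensional first-stage heterogeneity. An attempt to allow such heterogeneity through monotonicity in the IV was later corrected [4], and random coefficient models can be unidentified even with linear outcomes [5]. Closest to our setting, Schennach, White and Chalak [6] and Wu [7] identify derivative effects from two error-laden measurements of an unobserved IV. Chen, Zhang and Cui [8] identify effect curves when the conditional *density* of the treatment is additive, a condition that additive treatment equations can violate.

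Our sufficiency argument combines several known ideas. It solves a nonparametric IV equation [9] and uses the solution as a bridge function, as in proximal inference [10]. It then integrates shift interventions [11] over the shift, in the spirit of special regressors [12]. Requiring a correct report more than half the time is familiar from misclassification models [13]. To our knowledge, the classification and the constructions behind it are new.

### 1.1 Review of general control functions and the noisy IV model

We observe $(\epsilon,t,y)$, with $t$ as in (1) and $y$ integrable. The confounder $z\sim\mu$ is independent of $(\epsilon,u)$, and $y\perp(\epsilon,u)\mid(t,z)$. The law of $u$ given $\epsilon=e$ is $\nu_e$. Both $\mu$ and $\nu_e$ are unknown. With $f(t,z)=\mathbb E[y\mid \mathrm{do}(t),z]=\mathbb E[y\mid t,z]$, the causal effect is

$$\tau(t)=\int f(t,z)\,\mu(dz).$$

If the confounder has many components, $z$ is the index through which they affect the treatment. The effect is *identified* in a set of models if any two with the same law of $(\epsilon,t,y)$ have the same $\tau$.

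A general control function [1] is a variable $\hat z$, sampled given $(t,\epsilon)$, that satisfies reconstruction, $t=d(\hat z,\epsilon)$, and joint independence, $\epsilon\perp(z,\hat z)$. With a strong IV, adjusting for $\hat z$ recovers $\tau$. The next observation, related to [3] and to the comparison of translation experiments [14], shows how little IV noise this approach allows.

**Proposition 1.** *Let $t=z+u$ be scalar, and let $z$ have an everywhere positive density. A general control function exists if and only if almost all the laws $\nu_e$ are translates of one law.*

So the noise must be of the kind that can be absorbed into the confounder. All proofs are in Appendix A.

## 2 Causal Identification with Noisy Instruments

Call $\phi:\mathbb R^2\to\mathbb R$ *regular* if it is $C^2$, its second derivatives are bounded, and its partial derivatives $\phi_z,\phi_u$ lie between two positive constants. A *scale* is an increasing $C^1$ diffeomorphism $\Lambda$ of $\mathbb R$. We say $\phi$ is *additive on* $\Lambda$ if $\Lambda(\phi(z,u))=a(z)+b(u)$ for some $a,b$. A structural assumption is a set $\mathcal C$ of structures known to contain the true one.

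**Theorem 1 (Classification of structural assumptions).** *Let $\mathcal C$ be a nonempty set of regular structures and let $1/2<\alpha<1$. Consider all models with $\phi\in\mathcal C$ that satisfy the following.*

1. *(A1) **Continuity.** $f$ is bounded, and continuous in $t$ for every $z$.*
2. *(A2) **Light tails.** $\mathbb E e^{c|z|}<\infty$ for some $c>0$.*
3. *(A3) **IV of strength $\alpha$.** For every nonempty open set $B$, $\operatorname{ess\,sup}P(u\in B\mid\epsilon)\ge\alpha$.*

*The effect is identified if and only if there is one scale on which every $\phi\in\mathcal C$ is additive.*

*Moreover, suppose a regular $\phi$ is additive on no scale. There is $c_\phi>0$ such that, for every $\alpha\in(1/2,1)$, two models with structure $\phi$ satisfy A1–A3, have the same observed law, and have*

$$|\tau_1(0)-\tau_2(0)|\ge c_\phi(1-\alpha).$$

*In both models $y$ is binary, $z$ has a positive density, $\epsilon\sim\mathcal N(0,1)$, and $P(u=\epsilon\mid\epsilon)\ge\alpha$.*

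A3 is a noisy analogue of the strong IV assumption in [1]. It holds if $P(u=g_0(\epsilon)\mid\epsilon)\ge\alpha$ for some unknown $g_0$ such that $g_0(\epsilon)$ has full support. The remaining mass may depend on $\epsilon$ in any way.

The second part of the theorem implies that every estimator, at every sample size, has worst-case error at least $c_\phi(1-\alpha)/2$. For a non-additive structure, no correction can remove even the first-order effect of the noise.

**Why additivity?** The data show how $t$ varies given $\epsilon$. They do not show how much of that variation comes from the confounder and how much from the noise. For every regular structure, we move some variation from one source to the other without changing the data.

Informally, this is harmless when $t=z+u$. A flat distribution for $u$ makes $t$ flat for every $z$, so it acts as a randomized experiment under either explanation of the data. The proof shows that identification forces such a measure for $u$ to exist. On the real line, its existence is equivalent to additivity.

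### 2.1 How much noise an additive process tolerates

At $\alpha=1/2$, the data can lose essentially all information about the effect. This happens even when the noise is small and its law is known.

**Theorem 2.** *Let $t=z+u$ with $\epsilon,z\sim\mathcal N(0,1)$, and fix $0<h\le1/4$. There is a noise law with $P(u=\epsilon\mid\epsilon)\ge1/2$ and $|u-\epsilon|\le h$ that has the following property. For every continuous $\tau^*:\mathbb R\to[0,1]$, some binary outcome satisfying A1 has $\sup_t|\tau(t)-\tau^*(t)|\le4h$, while $y$ is a fair coin independent of $(\epsilon,t)$.*

### 2.2 Vector treatments on a torus

For vector treatments, the measure described above can exist without additivity. On a torus it gives the exact criterion.

**Theorem 3.** *Let $z,u,t\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $\phi$ be known, $C^1$, and a diffeomorphism in each argument. Fix $1/2<\alpha<1$. Consider all models satisfying A1 and A3 in which the linear map from the law of $u$ to the law of $t$ is injective on finite signed measures. The effect is identified if and only if there are positive continuous densities $\rho,\rho'$ such that $u\sim\rho$ implies $\phi(z,u)\sim\rho'$ for every $z$.*

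### 2.3 Comparison to existing identification results

Without noise, monotonicity identifies effects for continuous confounders under a support condition, and $\phi$ need not be known [1, 2]. Theorem 1 shows that, under A1–A3, this extends to no $\alpha<1$.

The methods in [6, 7] use a second measurement to deconvolve the unobserved IV. Here there is one measurement, and the laws of $z$ and $u$ are themselves unidentified (Lemma 3). In the additive case, all the competing explanations of the data have the same effect.

## 3 Effect Estimation without a Control Function

Let $t=z+u\in\mathbb R^d$. Fix a continuous window $w$ supported in $[-N_0,N_0]^d$. The target is $\int w\tau$. Under A1, $\tau$ is continuous, so these integrals determine it.

**Windowed IV Regression.** The first stage is a nonparametric IV regression with outcome $w(t)y$. It seeks a bounded continuous $\chi$ with small residual

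$$\mathrm{res}(\chi)=\big\|\mathbb E[w(t)y-\chi(t)\mid\epsilon]\big\|_\infty .$$

**Integration over Shifts.** The second stage computes

$$\hat\theta=\int_{[-N,N]^d}\mathbb E\,\chi(t+s)\,ds .$$

### 3.1 Error bounds for the estimated effects

**Theorem 4.** *Let $t=z+u\in\mathbb R^d$. Assume A1, and A3 with $\alpha>1/2$. Then*

$$\Big|\hat\theta-\int w\tau\Big|\le\frac{(2N)^d\,\mathrm{res}(\chi)}{2\alpha-1}+\|f\|_\infty\|w\|_1\,P(|t|_\infty>N-N_0).$$

*If the characteristic function of $z$ is nonzero on a dense set, then $\inf_\chi\mathrm{res}(\chi)=0$, and the effect is identified.*

This is a population bound. In finite samples the noise can still be costly.

**Proposition 2.** *Fix $1/2<\alpha<1$. Consider models with $t=z+u$, $\epsilon,z\sim\mathcal N(0,1)$, $P(u=\epsilon\mid\epsilon)\ge\alpha$, binary $y$, and 1-Lipschitz $f$. Every estimator of $\tau(0)$ from $n\ge2$ independent samples has worst-case mean absolute error at least $c(1-\alpha)/\sqrt{\log n}$, for an absolute constant $c>0$.*

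## 4 Examples

Write $\gamma$ for the standard normal density. A subscript on $\gamma$ denotes a different variance.

### 4.1 A misrecorded IV

Let $\epsilon,z\sim\mathcal N(0,1)$. Let $u=\epsilon$ with probability $2/3$, and let $u$ be an independent standard normal otherwise. Set $t=z+u$ and $y=1\{z>0\}$. The effect is the constant $1/2$, and Theorem 4 recovers it.

The usual residual control is $\hat z=t-\frac23\epsilon$. Given $(t,\hat z)$, the odds that $u=\epsilon$ are $2\gamma(\frac32\hat z-\frac t2)/\gamma_2(t)$, which diverge as $|t|\to\infty$. On that event, $z=\frac32\hat z-\frac t2$. By bounded convergence, the adjusted curve $\mathbb E_{\hat z}\mathbb E[y\mid t,\hat z]$ tends to $1$ as $t\to-\infty$ and to $0$ as $t\to\infty$. It reports the largest possible effect for a treatment that has none.

### 4.2 Small departures from additivity

Let $\phi(z,u)=z+u+\kappa\sin z\sin u$ with $0<\kappa<1$. This structure is regular, and $0$ is an identity element for it. Additivity on a scale would therefore make it associative. But $\phi(\phi(\pi,z),u)\ne\phi(\pi,\phi(z,u))$ whenever $\sin z\sin u\ne0$. So identification fails for every such $\kappa$ and every $\alpha<1$.

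Uncertainty about the scale is also enough to lose identification. The structures $z+u$ and $z+u+\frac12\sin(z+u)$ each identify effects, but the set containing both does not.

On $\mathbb T^2$, the structure $z+u+(\sin z_2\sin u_2,\,0)$ is non-associative for the same reason. It preserves the uniform law of $u$, so it identifies effects in the setting of Theorem 3.

### 4.3 A complete IV

Call $\epsilon$ *complete for* a variable $x$ if $\mathbb E[H(x)\mid\epsilon]=0$ implies $H(x)=0$ almost surely, for every bounded $H$. Completeness is the standard condition when the outcome is additive [9]. It cannot replace A3.

**Proposition 3.** *There are two models with $t=z+u\in\mathbb R$ that satisfy A1 and A2, in which $\epsilon$ is complete for both $u$ and $t$, and which have the same observed law but different effects.*

## 5 Discussion and Future

Structural assumptions that are interchangeable with a clean IV behave differently with a noisy one. Among regular scalar structures, additivity on a known scale tolerates any error rate below one half, and the others tolerate none.

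**Tradeoffs with assumptions.** Our positive results need noise that is independent of the confounder. A3 also excludes IVs with finitely many values, and noise laws $\nu_e$ with uniformly bounded densities. The lower bounds are worst-case statements, so further restrictions on the noise or the confounder may restore identification. We have not classified structures on $\mathbb R^d$ for $d\ge2$, and we have no finite-sample upper bound to match Proposition 2.

## Broader Impact

Recording errors that leave an IV valid can still mislead a control function analysis. If record quality differs across groups, the reliability of their effect estimates may differ too.

## A Theoretical Details and Proofs

**Notation.** Constants $c,C>0$ may change between lines. The point mass at $u$ is $\delta_u$, and $\Delta(x)=(1-|x|)_+$. The logistic density is $\ell$, so $e^{-|z|}/4\le\ell(z)\le e^{-|z|}$. We identify densities with their measures.

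A signed kernel $M$ assigns a finite signed measure $M\delta_u$ to each $u$, and acts on measures by mixing. The kernel of the corresponding variation measures is $|M|$. The norm $\|M\|=\sup_u(|M|\delta_u)(\mathbb R)$ is submultiplicative.

For a structure $\phi$, let $K_\mu\delta_u$ be the image of $\mu$ under $\phi(\cdot,u)$. Then $t\mid\epsilon=e$ has law $K_\mu\nu_e$. Define $\zeta$ and $v$ by

$$\phi(\zeta(t,u),u)=t,\qquad v(u)=\phi_u(\zeta(0,u),u).$$

Call $\phi$ *normalized* if $\phi(0,u)=u$. Relabeling $u$ as $\phi(0,u)$ normalizes a regular structure. This preserves regularity, additivity on a given scale, A1–A3, and the effect.

### A.1 Proof of Proposition 1

If $u=g_0(\epsilon)+\eta$ with $\eta\perp\epsilon$, take $\hat z=t-g_0(\epsilon)$.

Conversely, let $p$ be the density of $z$ and let $\Pi$ be the law of $z$ given $(t,\epsilon)$. The law of $u$ given $(t,\epsilon)$ is proportional to $p(t-u)\nu_\epsilon(du)$. So dividing $\Pi$ by $p$ and normalizing gives the reflection of $\nu_\epsilon$, translated by $t$. Center this law at its smallest median and call the result $M$. Then $M$ is a function of $\Pi$, and also a function of $\epsilon$ alone.

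Suppose $\hat z$ is a general control function. The way it is sampled, reconstruction, and joint independence give, in that order,

$$\Pi=\mathrm{Law}(z\mid t,\epsilon,\hat z)=\mathrm{Law}(z\mid\epsilon,\hat z)=\mathrm{Law}(z\mid\hat z).$$

Thus $M$ is a function of each of the independent variables $\epsilon$ and $\hat z$, and so is almost surely constant. ∎

### A.2 Proof of Theorem 4

**Lemma 1.** *Under A3, every bounded continuous $H$ satisfies $\|\mathbb E[H(u)\mid\epsilon]\|_\infty\ge(2\alpha-1)\sup|H|$.*

*Proof.* Changing sign if needed, let $M=\sup H=\sup|H|$. For $m<M$, the set $B=\{H>m\}$ is open and nonempty, and

$$\mathbb E[H(u)\mid\epsilon]\ge\big(2P(u\in B\mid\epsilon)-1\big)M-(M-m).$$

Take the essential supremum and let $m\uparrow M$. ∎

**Error bound.** Define the bounded continuous functions

$$\psi(u)=\int w(z+u)f(z+u,z)\,\mu(dz),\qquad Q\chi(u)=\int\chi(z+u)\,\mu(dz).$$

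Then $\mathbb E[w(t)y-\chi(t)\mid\epsilon]=\mathbb E[(\psi-Q\chi)(u)\mid\epsilon]$. By Lemma 1,

$$\sup|\psi-Q\chi|\le\mathrm{res}(\chi)/(2\alpha-1).\tag{2}$$

For every shift $s$, we have $\mathbb E\chi(t+s)=\mathbb E\,Q\chi(u+s)$ and $\mathbb E\psi(u+s)=\mathbb E[w(t+s)f(t+s,z)]$. So $\hat\theta$ is within $(2N)^d\mathrm{res}(\chi)/(2\alpha-1)$ of

$$\int_{[-N,N]^d}\mathbb E\psi(u+s)\,ds=\mathbb E\int w(x)f(x,z)\,1\{|x-t|_\infty\le N\}\,dx .$$

Without the indicator, the right side is $\int w\tau$. The indicator equals one on the support of $w$ whenever $|t|_\infty\le N-N_0$. This proves the bound.

**Identification.** By dominated convergence, $\psi$ lies in $C_0(\mathbb R^d)$, the continuous functions vanishing at infinity, and $Q$ maps $C_0$ into itself. If a finite signed measure $m$ annihilates $QC_0$, then $m*\mu=0$. Its Fourier transform is then continuous and zero on a dense set, so $m=0$. By Hahn–Banach, $QC_0$ is dense in $C_0$. Since $\mathrm{res}(\chi)\le\sup|\psi-Q\chi|$, the infimum of the residual is zero.

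Both $\mathrm{res}(\chi)$ and $\hat\theta$ depend only on the observed law. Sending the residual to zero and then $N$ to infinity determines $\int w\tau$. ∎

### A.3 From matching treatment processes to matching outcomes

**Lemma 2.** *Let $(\phi_i,\mu_i,\nu^i)$, $i=1,2$, be treatment processes with regular structures and the same law of $(\epsilon,t)$. Suppose $\mu_i$ is a density $p_i$ plus at most one atom, with $p_i(z)\ge c_0e^{-|z|}$ and $\mu_i([z,z+1])\le C_0e^{-|z|}$. Let $\chi$ be continuous with compact support. Then there are binary outcomes satisfying A1 for which the laws of $(\epsilon,t,y)$ agree and*

$$\tau_i(0)=\tfrac12+\kappa\int J_i(z)\,\mu_i(dz),\qquad J_i(z)=\int\chi(\phi_i(z,u))\,v_i(u)\,du .$$

*The constant $\kappa>0$ depends only on $\chi,\phi_1,\phi_2,c_0,C_0$.*

*Proof.* Drop the index $i$. Let $\psi(u)=\int\chi(\phi(z',u))\,\mu(dz')$, which is continuous. Set $f=1/2$ when $z$ is the atom. Otherwise set

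$$f(t,z)=\tfrac12+\kappa\,\Delta(t)\,\psi(u)\,\frac{\phi_z(z,u)}{p(z)},\qquad\text{where $u$ solves }\phi(z,u)=t.$$

If $|t|\le1$ and $\chi(\phi(z',u))\ne0$, regularity gives $|z'-z|\le C$. Hence $|\psi(u)|\le Ce^{-|z|}\le Cp(z)$ for $|t|\le1$. A small $\kappa$, common to both models, puts $f$ in $[0,1]$. The function $f$ is continuous in $t$. Let $y$ be Bernoulli with mean $f$.

For a Borel set $B$, changing variables from $z$ to $t$ gives $\mathbb E[(y-\frac12)1\{t\in B\}\mid u,\epsilon]=\kappa\psi(u)\int_B\Delta$. Therefore

$$\mathbb E[(y-\tfrac12)1\{t\in B\}\mid\epsilon]=\kappa\,\mathbb E[\chi(t)\mid\epsilon]\int_B\Delta .$$

The right side is the same in both models, so the observed laws agree.

Along the curve $\phi(z,u)=0$ we have $\phi_z|dz|=\phi_u|du|$. So $\tau(0)=\frac12+\kappa\int\psi v$, and Fubini's theorem finishes the proof. ∎

### A.4 Moving variation between the confounder and the noise

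**Lemma 3.** *Let $\phi$ be regular and normalized. Let $\sigma$ be smooth and compactly supported with $\int\sigma=0$. There are a density $\mu$ and $s_0>0$ with the following property. For each $\alpha\in(1/2,1)$ and $s=s_0(1-\alpha)$, there are probability kernels $\nu^1_e,\nu^2_e\ge\alpha\delta_e$ such that*

$$K_\mu\nu_e^1=K_{\mu+s\sigma}\nu_e^2\quad\text{for all }e\in\mathbb R.$$

*Both $\mu$ and $\mu+s\sigma$ satisfy the bounds in Lemma 2, with constants independent of $\alpha$.*

*Proof.* We first write $K_\sigma=K_\mu R$ for a bounded signed kernel $R$. We then remove the signs.

**An approximate inverse.** By regularity, $\zeta_t\in[1/C,C]$, and $\zeta_{tt}$ and $\zeta_{tu}$ are bounded. Also $\zeta(u,u)=0$. Let $\beta(t)=\zeta_t(t,t)$ and $\lambda\ge1$. For $q\in L^1$, define the distribution

$$Lq=q+\lambda^{-1}(q/\beta)'.$$

If $Lq=0$, then $q/\beta$ is a multiple of $\exp(-\lambda\int_0^t\beta)$, and integrability forces $q=0$. So $L$ is injective. By Fubini's theorem, $L$ commutes with mixing over $u$.

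Let $\mu_0$ be the exponential law with rate $\lambda$. The density of $K_{\mu_0}\delta_u$ is $\lambda e^{-\lambda\zeta}\zeta_t1\{t>u\}$. After division by $\beta$, it jumps by $\lambda$ at $t=u$. Hence

$$LK_{\mu_0}\delta_u=\delta_u+1\{t>u\}\,e^{-\lambda\zeta}\Big[\lambda\zeta_t\Big(1-\frac{\zeta_t}{\beta}\Big)+\partial_t\frac{\zeta_t}{\beta}\Big]dt .$$

For $t>u$, we have $\zeta\ge(t-u)/C$ and $|1-\zeta_t/\beta|\le C(t-u)$, and $\partial_t(\zeta_t/\beta)$ is bounded. Therefore

$$\|LK_{\mu_0}-I\|\le C\int_0^\infty e^{-\lambda x/C}(\lambda x+1)\,dx\le C/\lambda .$$

For a smooth function $q$, the density of $K_q\delta_u$ is $q(\zeta)\zeta_t$. So $\|LK_q\|\le C(\|q\|_1+\|q'\|_1)$, uniformly in $\lambda\ge1$.

Take $\mu=(1-\theta)\mu_0+\theta\ell$, with $\lambda$ large and $\theta>0$ small. Then $\|LK_\mu-I\|\le C(\theta+1/\lambda)\le1/2$, so a Neumann series inverts $LK_\mu$. Put $R=(LK_\mu)^{-1}LK_\sigma$. Injectivity of $L$ gives $K_\mu R=K_\sigma$, that is,

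$$K_{\mu+s\sigma}=K_\mu(I+sR).\tag{3}$$

Since $K_\mu$ preserves total mass, every $R\delta_u$ has total mass zero.

**Removing the signs.** Choose $s_0$ with $s_0\|R\|\le1$ and $s_0|\sigma|\le\theta\ell/2$. The second condition gives the uniform bounds required in Lemma 2. The first gives $s\|R\|\le1-\alpha$, so $S=\sum_{n\ge0}(s|R|)^n$ converges. We have $S\ge I$, and the mass $m_e$ of $S\delta_e$ is at most $1/\alpha$. Also

$$(I+sR)S=I+s(R+|R|)S\ge I .$$

Thus $\nu_e^1=(I+sR)S\delta_e/m_e$ and $\nu_e^2=S\delta_e/m_e$ are probability measures that dominate $\alpha\delta_e$. Equation (3) gives the claim. ∎

To compare different structures, we use a second construction.

**Lemma 4.** *Let $P_1,P_2$ be probability kernels on one space and let $r=1-\alpha\in(0,1)$. There are probability kernels $\nu_e^1,\nu_e^2\ge\alpha\delta_e$ with $(I+rP_1)\nu_e^1=(I+rP_2)\nu_e^2$.*

*Proof.* Sum the alternating products:

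$$S_1=I+rP_2+r^2P_2P_1+r^3P_2P_1P_2+\cdots,\qquad S_2=I+rP_1+r^2P_1P_2+r^3P_1P_2P_1+\cdots.$$

Then $rP_1S_1=S_2-I$ and $rP_2S_2=S_1-I$. So $(I+rP_i)S_i=S_1+S_2-I$ for both $i$. Each $S_i\delta_e$ has mass $1/\alpha$. Take $\nu_e^i=\alpha S_i\delta_e$. ∎

### A.5 Proof of Theorem 1

**Sufficiency.** Suppose $\Lambda(\phi(z,u))=a(z)+b(u)$. Then $a$ and $b$ are increasing diffeomorphisms of $\mathbb R$. Choosing $u$ with $\phi(z,u)=0$ shows that $a'(z)=\Lambda'(0)\phi_z(z,u)$ is bounded. By A2, $a(z)$ has an exponential moment. Its characteristic function is therefore real analytic and nonzero on a dense set.

A1 and A3 also hold for the variables $\Lambda(t),a(z),b(u)$. Theorem 4 now gives the effect from the observed law and $\Lambda$ alone.

**Every structure must be additive.** Let $\phi$ be regular, normalized, and additive on no scale. For continuous, compactly supported $\chi$, the function $J$ in Lemma 2 is continuous.

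Suppose $J$ were constant for every $\chi$. Since $\phi(0,\cdot)$ is the identity, every increasing bijection $\phi(z,\cdot)$ would then preserve the measure $v(u)\,du$. The function $\Lambda(u)=\int_0^uv$ is a scale. Comparing the mass of the interval from $0$ to $u$ with that of its image would give

$$\Lambda(\phi(z,u))=\Lambda(\phi(z,0))+\Lambda(u),$$

a contradiction.

So some $\chi$ has a nonconstant $J$. Choose a smooth, compactly supported $\sigma$ with $\int\sigma=0$ and $\int\sigma J\ne0$. Apply Lemma 3, taking the IV to be $\phi(0,\epsilon)$ for the original structure, with $\epsilon\sim\mathcal N(0,1)$. After undoing the normalization, both processes have $P(u=\epsilon\mid\epsilon)\ge\alpha$, so A3 holds. The tail bounds give A2. Lemma 2 supplies outcomes with the same observed law and

$$|\tau_2(0)-\tau_1(0)|=\kappa s_0\Big|\int\sigma J\Big|\,(1-\alpha).$$

The coefficient of $1-\alpha$ is positive and does not depend on $\alpha$. This proves the second part of the theorem.

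**The scales must agree.** Suppose the effect is identified, and take $\phi_1,\phi_2\in\mathcal C$. By the previous step, they are additive on scales $\Lambda_1,\Lambda_2$. Normalize both. Then $\Lambda_i(\phi_i(z,u))-\Lambda_i(u)$ does not depend on $u$. It follows that $v_i=\Lambda_i'/\Lambda_i'(0)$ and that $J_i(z)=\int\chi v_i$ for all $z$.

Let $r=1-\alpha$ and give both models the confounder law $(\delta_0+r\ell)/(1+r)$. Their kernels from $u$ to $t$ are $(I+rP_i)/(1+r)$, where $P_i$ is $K_\ell$ for the structure $\phi_i$. With $\epsilon\sim\mathcal N(0,1)$, Lemma 4 gives noise laws that satisfy A3 and produce the same law of $(\epsilon,t)$.

Lemma 2 then gives the same observed law, with $\tau_i(0)=\frac12+\kappa\int\chi v_i$. Identification for every $\chi$ forces $v_1=v_2$. Thus $\Lambda_2$ is an affine function of $\Lambda_1$, and $\phi_2$ is additive on $\Lambda_1$. ∎

### A.6 Proof of Theorem 2

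Split each cell $[jh,(j+1)h]$, $j\in\mathbb Z$, into a long interval of length $h-h^2$ and a short interval of length $h^2$. Let $\iota$ be an involution that exchanges their interiors affinely and fixes all endpoints. Let $u$ equal $\epsilon$ or $\iota(\epsilon)$, each with probability $1/2$.

Choose a continuous $H:\mathbb R\to[-1,1]$ that vanishes at all endpoints, equals $1$ on a length $h-2h^2$ of each long interval, and satisfies $H\circ\iota=-H$. Define

$$\psi_t(u)=H(u)\min\{\gamma(t-u),\gamma(t-\iota(u))\},\qquad f(t,z)=\tfrac12+\big(\tau^*(t)-\tfrac12\big)\frac{\psi_t(t-z)}{\gamma(z)} .$$

Then $f\in[0,1]$. It is continuous because $H$ vanishes wherever $\iota$ jumps. For Bernoulli $y$ with mean $f$,

$$\mathbb E[(y-\tfrac12)1\{t\in B\}\mid u,\epsilon]=\int_B(\tau^*(t)-\tfrac12)\,\psi_t(u)\,dt .$$

This changes sign under $\iota$, so its mean given $\epsilon$ is zero. Hence $y$ is a fair coin independent of $(\epsilon,t)$.

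The effect satisfies $\tau(t)-\frac12=(\tau^*(t)-\frac12)\int\psi_t$. Moreover,

$$|\psi_t(u)-\gamma(t-u)|\le2\gamma(t-u)1\{H(u)\ne1\}+\int_{t-u-h}^{t-u+h}|\gamma'| .$$

The set $\{H\ne1\}$ has length at most $2h^2$ in each cell. The suprema of $\gamma(t-\cdot)$ over the cells sum to at most $1/h+\|\gamma'\|_1$. Since $\|\gamma'\|_1<1$, integration gives $|\int\psi_t-1|\le4h(1+h)+2h\le7h$. So $|\tau-\tau^*|\le7h/2$. ∎

### A.7 Proof of Theorem 3

**Sufficiency.** Define $\psi$ and $Q$ as in A.2, with $\phi(z,u)$ in place of $z+u$. Inequality (2) still holds. The injectivity assumption and Hahn–Banach make the range of $Q$ dense in $C(\mathbb T^d)$, so the residual has infimum zero. By the assumed property of $\rho$ and $\rho'$,

$$\int\psi\rho=\int w\tau\rho',\qquad\int(Q\chi)\rho=\int\chi\rho'.$$

Hence $\int\chi\rho'\to\int w\tau\rho'$ as $\mathrm{res}(\chi)\to0$. This determines the continuous function $\tau$.

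**Necessity.** Fix $z_1,z_2$. Let $r=1-\alpha$ and $\mu_i=(\delta_{z_i}+r\,\mathrm{Unif})/(1+r)$. In model $i$, relabel $u$ as $\phi(z_i,u)$. The kernel from $u$ to $t$ becomes $(I+rP_i)/(1+r)$ for a probability kernel $P_i$. It is injective because $r<1$. With a uniform IV, Lemma 4 gives noise laws that satisfy A3 and produce the same law of $(\epsilon,t)$. Now undo the relabeling.

The proof of Lemma 2 applies with $\Delta$ replaced by $1$, and with $\phi_z,\phi_u$ replaced by absolute Jacobian determinants, including in $v$. Here $\psi\,|\det\phi_z|/p$ is bounded by compactness.

Since $\mu_1-\mu_2$ is proportional to $\delta_{z_1}-\delta_{z_2}$, identification forces $J(z_1)=J(z_2)$ for every continuous $\chi$. So the image of $v(u)\,du$ under $\phi(z,\cdot)$ does not depend on $z$. Take $\rho\propto v$ and let $\rho'$ be its image. ∎

### A.8 Proof of Proposition 2

We use one fact here and in A.9. Suppose $t=z+u$, $z$ has a positive density $p$, and $y$ is Bernoulli with mean

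$$f(t,z)=\tfrac12+\kappa\Delta(t)\psi(t-z)/p(z).\tag{4}$$

As in Lemma 2, $\tau(0)=\frac12+\kappa\int\psi$. The joint density of $(t,y)$ given $\epsilon$ is $\frac12p(t\mid\epsilon)\pm\kappa\Delta(t)\,\mathbb E[\psi(u)\mid\epsilon]$, with the plus sign for $y=1$.

Let $\omega=2\sqrt{\log n}\ge1$. Define

$$\nu_e^1=\alpha\delta_e+(1-\alpha)\gamma,\qquad\nu_e^2=\nu_e^1+(1-\alpha)\Big(\int\Delta\,d\nu_e^1\Big)\sin(\omega u)\gamma(u)\,du .$$

Both are probability measures that dominate $\alpha\delta_e$. Let $\psi_2(u)=\omega^{-1}\sin(\omega u)\Delta(u)$ and $\psi_1=\psi_2+a\Delta$, where

$$a=\frac{1-\alpha}{\omega}\int\sin^2(\omega u)\Delta(u)\gamma(u)\,du\ge\frac{c(1-\alpha)}{\omega}.$$

Then $\int\psi_1\,d\nu_e^1=\int\psi_2\,d\nu_e^2$ for all $e$. The $\psi_i$ are supported in $[-1,1]$ and are uniformly bounded and Lipschitz. So a small absolute $\kappa$ makes both functions (4) $[0,1]$-valued and 1-Lipschitz. The two effects at $0$ differ by $\kappa a$.

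The $L^1$ distance between the observed laws equals that between the laws of $(\epsilon,t)$. It is at most $e^{-\omega^2/4}=1/n$, because

$$\big((\sin(\omega\,\cdot)\gamma)*\gamma\big)(t)=e^{-\omega^2/4}\sin(\omega t/2)\,\gamma_2(t).$$

The laws of $n$ samples therefore share mass at least $1/2$. By the triangle inequality on this shared mass, the two mean absolute errors of any estimator sum to at least $\kappa a/2$. ∎

### A.9 Proof of Proposition 3

**Construction.** Let $T_k$ be the triangular density with Fourier transform $(\sin(k\omega)/(k\omega))^2$. Set

$$p_1=\tfrac12(T_3+\gamma),\quad p_2=\tfrac12(T_2+\gamma),\quad\psi_1=\gamma_{1/4},\quad\psi_2=\tfrac12\gamma_{1/4}(\cdot-m),$$

and let $D=\psi_1*p_2-\psi_2*p_1$. This function is real analytic. Fix $m$ large enough that $D(0)>0>D(m)$.

Let $\epsilon=(e_+,e_-)$ have a positive density on $\{D>0\}\times\{D<0\}$. Given $\epsilon$, draw $x\in\{e_+,e_-\}$ with the probabilities that make $\mathbb E[D(x)\mid\epsilon]=0$. In model $i$, with $j$ the other index, take independent $z\sim p_i$ and $\eta\sim p_j$, and let $u=x+\eta$. Since $t=x+\eta+z$, the two laws of $(\epsilon,t)$ agree.

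Use outcome (4) with $\psi_i$ and $p_i$. The ratio $\psi_i(t-z)/p_i(z)$ is bounded for $|t|\le1$, so a small common $\kappa$ is valid. The conditional means $\mathbb E[\psi_i(u)\mid\epsilon]=\mathbb E[(\psi_i*p_j)(x)\mid\epsilon]$ agree by the choice of $x$. So the observed laws agree, while $\tau_1(0)-\tau_2(0)=\kappa/2$. A1 and A2 hold.

**Completeness.** In model $i$, let $H$ be bounded with $\mathbb E[H(u)\mid\epsilon]=0$. The continuous function $G=H*p_j$ then satisfies $G(e_+)/D(e_+)=G(e_-)/D(e_-)$ for almost all pairs, and hence for all. The zeros of $D$ are isolated, so $G=c_1D$ for a constant $c_1$.

Suppose $c_1\ne0$. Rearranging, rescaling and translating give a bounded $\tilde H$ with

$$\tilde H*p_j=\gamma_{1/4}*p_i .\tag{5}$$

Let $\omega_n=n\pi+\pi/3$ if $j=1$, and $\omega_n=n\pi+\pi/2$ if $j=2$. Put $h_n=e^{-\omega_n^2/4}$. The triangular part of $\hat p_j$ has a double zero at $\omega_n$. So for large $n$, on $|\omega-\omega_n|\le h_n$,

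$$\hat p_j\le Ch_n^2,\qquad|\hat p_j'|\le Ch_n,\qquad\hat p_i\ge c\,\omega_n^{-2},\qquad\hat\gamma_{1/4}\ge c\,h_n^{1/2}.$$

Fix a smooth, nonnegative, nonzero $B$ supported in $[-1,1]$, and define $k_n$ by $\hat k_n(\omega)=B((\omega-\omega_n)/h_n)$. Cauchy–Schwarz and Plancherel give $\|q\|_1\le C\|\hat q\|_2^{1/2}\|\hat q'\|_2^{1/2}$. Applied to $q=k_n*p_j$, this yields $\|k_n*p_j\|_1\le Ch_n^2$.

Convolve (5) with $k_n$ and evaluate at $0$. The left side has modulus at most $Ch_n^2$. By Fourier inversion, the right side is at least $c\,h_n^{3/2}\omega_n^{-2}$. This is a contradiction for large $n$.

Thus $H*p_j=0$. Wiener's theorem [15] states that if $p\in L^1$ has a nowhere vanishing Fourier transform, $H$ is bounded, and $H*p=0$, then $H=0$ almost everywhere. Since $\hat p_j>0$, the IV is complete for $u$.

Finally, suppose $H$ is bounded and $\mathbb E[H(t)\mid\epsilon]=0$. Completeness for $u$ gives $H*p_i=0$, and Wiener's theorem again gives $H=0$ almost everywhere. ∎
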